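# Probability Estimation with Regularized Winnow: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Zhang, Damerau and Johnson that minimizing the regularized Winnow loss estimates conditional probabilities. Twice the loss is the squared error of the truncated score, except on an event to which the model assigns probability zero. The true probability of that event is at most the error of the model, and the theorem follows with no auxiliary lemma and no convex analysis.

The printed theorem omits an absolute value and two factors of 2, and is false as it stands. We prove the corrected theorem under weaker hypotheses and show that none of its coefficients can be lowered. We also recover the printed constants for exact minimizers, and shorten the proof of the accompanying duality theorem.

## 1. Introduction

A classifier used inside a sequence model must supply probabilities as well as decisions. In the text chunker of Zhang et al. (2002), these probabilities come from a linear score, trained with a piecewise quadratic loss and then truncated. The justification is their Theorem 2, which we regard as the main theorem of that paper: if some truncated linear score is close to the conditional mean of the label, then so is the truncated score of every approximate minimizer of the expected loss. Their Theorem 1 supplies the dual problem used in training.

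The loss is now called the modified Huber loss. Zhang (2004) studied it within a general theory of convex risk minimization. Martins and Astudillo (2016) identified it with the binary sparsemax loss, which belongs to a family of losses defined by projections (Blondel, 2019; Blondel et al., 2020).

The original proof begins with an exact formula for the expected loss, and the projection approach leads to the same formula. We show that the formula is unnecessary. It is enough to bound the probability that the loss differs from a squared error.

Section 2 sets out the problem and the corrections that the printed statement needs. Section 3 explains the idea. Section 4 examines the constants and compares the argument with earlier ones, and Section 5 concludes. The theorems are proved in the appendices, where Theorems 1 and 2 keep their original numbers. The entire proof of the main theorem is in Appendix B.

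## 2. The Conditional Probability Estimation Problem

Let $x$ be a random feature vector with label $y\in\{-1,1\}$. Write

$$q(x)=P(y=1\mid x),\qquad m=2q(x)-1=E[y\mid x],\qquad T(p)=\min(1,\max(-1,p)).$$

The loss and the risk are

$$f(v)=\begin{cases}-2v & v<-1,\\ \tfrac12(1-v)^2 & -1\le v\le 1,\\ 0 & v>1,\end{cases}\qquad\qquad R(w)=E\,f(w^Txy). \tag{1}$$

A weight vector $w$ estimates $q(x)$ by $(1+T(w^Tx))/2$. We measure its error by

$$\operatorname{err}(w)=E\,(m-T(w^Tx))^2 .$$

The examples and the supplementary results also use the fact that $f$ is convex with $f'=T-1$, so that the derivative of $f(py)$ in $p$ is $T(p)-y$. The main proof does not use this.

The printed Theorem 2 of Zhang et al. (2002) has three hypotheses: $\operatorname{err}(\bar w)\le\epsilon_1$; $\bar w^Tx\le\kappa$ for all $x$, with $\kappa\ge1$; and $R(\hat w)\le\inf_wR(w)+\epsilon_2$. Its conclusion is

$$\operatorname{err}(\hat w)\le\epsilon_1+(\kappa-1)\epsilon_1^{1/2}+\epsilon_2. \tag{2}$$

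Two corrections are necessary.

First, the bound on the score should read $|\bar w^Tx|\le\kappa$, as the original proof tacitly assumes. For $M>1$, let $(x,y)=(M,1)$ with probability $1/(M+1)$, and $(x,y)=(1,-1)$ otherwise. Since $R'(0)=-E[xy]=0$, the weight $\hat w=0$ is an exact minimizer, and its error is 1. Yet $\bar w=-1$ meets the printed hypotheses with $\kappa=1$ and $\epsilon_1=4/(M+1)$. Letting $M\to\infty$ refutes (2) with any choice of constants.

Second, Lemma 1 of that paper contains a factor $1/2$ that is lost when the lemma is applied. Take $x=1$, $q=1/2$, $\bar w=0$ and $\hat w=1$. Then $\epsilon_1=0$ and $\epsilon_2=R(1)-R(0)=1/2$, while $\operatorname{err}(\hat w)=1$. With the factor restored, the original argument gives

$$\operatorname{err}(\hat w)\le\epsilon_1+2(\kappa-1)\epsilon_1^{1/2}+2\epsilon_2. \tag{3}$$

Restricting to positive weights does not avoid these examples, since $x$ can be replaced by $[x,-x]$ as in balanced Winnow.

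## 3. The Loss as a Squared Error

The quantities $2f(py)$ and $(y-T(p))^2$ differ only when $py<-1$. In that case the truncated score has predicted the wrong label with certainty, and the loss is the larger of the two.

For $\hat w$ this discrepancy has the favorable sign. For $\bar w$ it is at most $4(\kappa-1)$, and it occurs only on a label that $\bar w$ declares impossible. The probabilities given by $\bar w$ are accurate to within $\epsilon_1^{1/2}/2$ on average, so such a label appears with probability at most $\epsilon_1^{1/2}/2$. The product of these two numbers is the middle term of (3).

Appendix B writes this out. The argument needs only the margin bound $\bar w^Txy\ge-\kappa$, and it compares $\hat w$ only with $\bar w$. Both requirements follow from the corrected hypotheses of Section 2.

## 4. Sharpness and Comparison

### 4.1 The Influence of the Constants

Suppose that a bound

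$$\operatorname{err}(\hat w)\le A\epsilon_1+B(\kappa-1)\epsilon_1^{1/2}+C\epsilon_2$$

always holds under the corrected hypotheses of Section 2. Taking $x=\pm1$ with equal probability, $y=1$, $\bar w=\hat w=0$ and $\kappa=1$ shows that $A\ge1$.

For the other coefficients, fix $\lambda\in[0,1]$ and $\pi\in(0,1/2)$, and put $\eta=\lambda\pi/(4(1-\pi))$. Let $(x,m)=(1,1)$ with probability $\pi$, and $(x,m)=(2,1-\eta)$ otherwise. The weight $\bar w=1$ satisfies the hypotheses with $\kappa=2$ and $\epsilon_1=\eta^2$. On $[1/2,1]$ we have

$$R'(w)=E[(T(wx)-m)x]=\pi(w-1+\lambda/2),$$

so $1-\lambda/2$ minimizes the convex function $R$. The weight $\hat w=1/2$ therefore has $\epsilon_2=\pi(1-\lambda)^2/8$, and its error is at least $\pi/4$. Dividing the supposed bound by $\pi/4$ and letting $\pi\to0$ gives

$$1\le B\lambda+\tfrac12C(1-\lambda)^2\qquad(0\le\lambda\le1). \tag{4}$$

At $\lambda=0$ this says $C\ge2$. If $C=2$, it gives $B\ge2-\lambda$ for every $\lambda\in(0,1]$, so $B\ge2$. Thus no coefficient in (3) can be lowered while the others are kept.

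The printed value $B=1$ would require $C\ge2/(1-\lambda)$ for every $\lambda<1$, so no finite $C$ rescues it. This leaves the case $\epsilon_2=0$, for which Appendix C proves (2). Taking $\lambda=1$ above shows that $B=1$ is optimal there.

### 4.2 Comparison with Other Proofs

Zhang et al. (2002) compute $qf(p)+(1-q)f(-p)$ on three ranges of $p$, verifying a polynomial identity in $p$ and $q$ on each. They merge the results into a decomposition of the risk as a Bayes term, a squared error and a remainder. They then apply the decomposition to both weight vectors.

The shortest alternative known to us can be assembled from the work on projection losses (Martins and Astudillo, 2016; Blondel, 2019; Blondel et al., 2020). One first establishes

$$2f(py)=(y-p)^2-(p-T(p))^2 .$$

The projection inequality then bounds this below by $(y-T(p))^2$. For the upper bound one expands the squares and estimates the cross term $2(T(p)-y)(p-T(p))$, whose expectation is twice the remainder in the original lemma.

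Up to an additive constant, $f(py)$ is also the matching loss of $T$ in the sense of Auer et al. (1995). Gollakota et al. (2023) obtain related square-root bounds for general Lipschitz activations by approximating them with bi-Lipschitz ones. Those bounds have unspecified constants and measure error against the labels.

Our proof keeps the comparison of $\hat w$ with $\bar w$ and the use of Cauchy–Schwarz from the original. Its first inequality is also known: it says that the loss can be clipped (Steinwart and Christmann, 2008, Section 2.2), and it is the projection bound just mentioned. Its last step is the classical bias–variance decomposition.

The step we have not seen elsewhere is to bound the discrepancy by the probability of a label that the model excludes. This removes the lemma that carries the computation in the original proof, and no other representation of the loss takes its place. The only fact needed about $f$ is read directly from (1).

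## 5. Conclusion

Regularized Winnow estimates probabilities because its loss is a squared error outside an event that is rare for an accurate model. This observation proves the corrected theorem in a few lines, with coefficients that cannot be lowered. The argument never uses linearity of the scores, so it applies to any pair of measurable score functions.

## Appendix A. From the Dual Solution to the Primal Solution

This appendix is independent of the main theorem. Given data $(x^i,y^i)_{i=1}^n$ and constants $c,\mu_j>0$, the primal and dual objectives are

$$F(w)=\sum_jw_j\ln\frac{w_j}{e\mu_j}+c\sum_if(w^Tx^iy^i),\qquad D(\alpha)=\sum_i\Big[\alpha^i-\frac{(\alpha^i)^2}{2c}\Big]-\sum_jw_j(\alpha),$$

where $w_j(\alpha)=\mu_j\exp(\sum_i\alpha^ix^i_jy^i)$ and $0\ln0=0$. The function $D$ is continuous and strictly concave, so it has a unique maximizer $\hat\alpha$ on $[0,2c]^n$. We run the usual stationarity argument from the dual side, which needs neither multipliers nor prior existence of a primal solution.

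**Theorem 1** *The vector $\hat w=w(\hat\alpha)$ is the unique minimizer of $F$ over $w\ge0$.*

**Proof** Put $v_i=\hat w^Tx^iy^i$. The derivative $\partial_iD(\hat\alpha)=1-v_i-\hat\alpha^i/c$ is nonpositive if $\hat\alpha^i<2c$ and nonnegative if $\hat\alpha^i>0$. So $\hat\alpha^i$ is the point of $[0,2c]$ nearest to $c(1-v_i)$, namely $c(1-T(v_i))=-cf'(v_i)$. Therefore

$$\partial_jF(\hat w)=\ln(\hat w_j/\mu_j)-\sum_i\hat\alpha^ix^i_jy^i=0 .$$

Since $F$ is strictly convex, $\hat w$ is its unique minimizer. ■

## Appendix B. The Truncated Score as a Probability Estimate

We now prove the main theorem, using only the definitions at the start of Section 2.

**Theorem 2** *Let $\kappa\ge1$. Suppose that $\operatorname{err}(\bar w)\le\epsilon_1$ and that $\bar w^Txy\ge-\kappa$ almost surely, as is the case when $|\bar w^Tx|\le\kappa$. If $R(\hat w)\le R(\bar w)+\epsilon_2$, then*

$$\operatorname{err}(\hat w)\le\epsilon_1+2(\kappa-1)\epsilon_1^{1/2}+2\epsilon_2 .$$

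**Proof** Put $s=T(\bar w^Tx)$ and $t=T(\hat w^Tx)$. By (1), $2f(py)$ equals $(y-T(p))^2$ unless $py<-1$. In that case $y=-T(p)$, and the two quantities are $4|p|$ and $4$. Hence

$$E(y-t)^2\;\le\;2R(\hat w)\;\le\;2R(\bar w)+2\epsilon_2\;\le\;E(y-s)^2+4(\kappa-1)P(y=-s)+2\epsilon_2 .$$

Given $x$, a $\pm1$ label with mean $s$ would never equal $-s$, and moving its mean to $m$ changes the probability of each value by $|m-s|/2$. So

$$P(y=-s)\le\tfrac12E|m-s|\le\tfrac12\epsilon_1^{1/2}.$$

Finally, subtract $E(y-m)^2$ from both ends of the first display. Because $y-m$ is orthogonal to bounded functions of $x$, this turns $E(y-t)^2$ into $\operatorname{err}(\hat w)$ and $E(y-s)^2$ into $\operatorname{err}(\bar w)\le\epsilon_1$. ■

If the model is exact, meaning $m=T(\bar w^Tx)$, then $P(y=-s)=0$ and the margin hypothesis holds automatically with $\kappa=1$. In that case $\operatorname{err}(\hat w)\le2\epsilon_2$, with no boundedness assumption.

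## Appendix C. The Printed Bound for Exact Minimizers

When $\epsilon_2=0$, the factor 2 in the middle term can be removed. Neither Theorem 2 nor the corrected original argument gives this. We obtain it by testing the optimality of $\hat w$ against a shrunken copy of $\bar w$.

**Theorem 3** *Let $\bar w$, $\kappa$ and $\epsilon_1$ be as in Theorem 2. If $\hat w$ minimizes $R$, then*

$$\operatorname{err}(\hat w)\le\epsilon_1+(\kappa-1)\epsilon_1^{1/2}.$$

**Proof** Put $\delta=\epsilon_1^{1/2}$ and $K=\kappa-1$. Theorem 2 settles the case $\delta=0$. Applied with the zero vector in place of $\bar w$ and with $\kappa=1$, it gives $\operatorname{err}(\hat w)\le1$, which settles $\delta\ge1$. So assume $0<\delta<1$, and set

$$\theta=\frac{\delta}{\delta+K},\qquad \gamma=\frac{1+\theta}{1+\theta\kappa}.$$

Then $\theta\kappa\le1$ and $0<\gamma\le1$. Write

$$p=\bar w^Tx,\qquad r=\hat w^Tx,\qquad t=T(r),\qquad g=t-m,\qquad h=|T(p)-m| .$$

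The one-sided derivative of $R$ at $\hat w$ toward $\gamma\bar w$ is nonnegative, so $E[g(\gamma p-r)]\ge0$. Differentiation under the expectation is justified by monotone convergence, since $f$ is convex and $R$ is finite at both points.

Also $g(r-t)\ge0$, because $|m|\le1$. Hence $E[g(\gamma p-t)]\ge0$. Multiplying by $1+\theta\kappa$ and adding $Eg^2$ gives

$$Eg^2\le E[gb],\qquad\text{where } b=p-m+\theta(p-\kappa t). \tag{5}$$

Let $N=h+\theta(h+K)$. We claim that $gb\le N^2/(4\theta)$ almost surely. This is trivial when $g=0$, and by symmetry under a change of signs we may assume $g>0$. Then $m<1$, so the label $-1$ has positive conditional probability, and the margin hypothesis gives $p\le\kappa$. There are two cases.

- If $p\le1$, then $p-m\le h$. Thus $b=(1+\theta)(p-m)-\theta g-\theta Kt\le N-\theta g$, and
$$gb\le g(N-\theta g)\le N^2/(4\theta).$$

- If $1<p\le\kappa$, then $h=1-m$ and $h-g=1-t\ge0$. Thus $b\le h+K+\theta\kappa(h-g)\le2h-g+K$, and
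$$gb\le g(2h-g)+Kg\le h(h+K)\le N^2/(4\theta).$$
The last step is the arithmetic–geometric mean inequality.

The triangle inequality in $L^2$ gives $(EN^2)^{1/2}\le\delta+\theta(\delta+K)=2\delta$. By (5) and the claim,

$$\operatorname{err}(\hat w)=Eg^2\le\delta^2/\theta=\delta^2+K\delta .\qquad ■$$
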